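\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\delta_{\mathrm{diag}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Efficiency of Deconfounding Flow Matching via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deconfounding flows generate counterfactual outcomes by transporting the outcomes observed in a treatment arm. Dance, Xi, Orbanz and Bloem-Reddy (2026) found the efficient influence function of the flow-matching gradient for this problem and used it to build a doubly robust, efficient estimator. Their analysis treats the influence function and the estimator separately and rests on six auxiliary lemmas. We obtain both results from one exact identity. The estimator, viewed as a function of the empirical law, returns the target parameter when it is evaluated at a population law with that law's propensity score. Expanding this function along a submodel gives the influence function, and the same expansion at the empirical law gives the error bound. The proof uses the original assumptions and needs only Cauchy--Schwarz and the variance of an orthogonal sum. Its bounds hold at every sample size. They also correct the remainder bounds in the original appendix in three places, and we show that each correction is necessary.
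\end{abstract}

\section{Introduction}

Many causal questions concern the whole distribution that an outcome $Y$ would have if a treatment $A$ were set to $a$. When treatment is confounded by covariates $X$, no sample from this distribution is available, so the training objective of a generative model for it must be estimated. Semiparametric debiasing does this with a bias that is second order in the errors of the nuisance models \citep{kennedy2024}.

\citet{dance2026} propose to reach the counterfactual law $P_{Y(a)}$ by a flow that starts at the observed law $P_{Y\mid A=a}$. Both ends of the flow are then unknown, and their estimator uses the same observations at both ends. Their main theoretical result is that this estimator is nevertheless efficient. The result has two parts: the efficient influence function (EIF) of the training gradient (their Theorem~4.1), and an expansion of the estimator around the sample mean of that function (their Theorem~D.13 and Corollary~D.14).

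In this work we show that the two parts are one calculation. The estimator is $M(P_n;\hat\pi,\hat h)$ for an explicit function $M$ of a law, a propensity score and an outcome regression. If $P_t$ is a perturbation of the true law and $\pi_t$ is its propensity score, the parameter at $P_t$ is exactly $M(P_t;\pi_t,h)$, where $h$ is the \emph{unperturbed} regression. So it is enough to expand $M$ once. The difference from the true law has size $t$ in one application and size $n^{-1/2}$ in the other.

Our contributions are these:
\begin{enumerate}
\item We derive the EIF and the error bound from one identity. No chain rule, previously known influence function or empirical-process result is used. The complete proof is Appendix~\ref{app:math}.
\item We recover Theorem~4.1 and Corollary~D.14 of \citet{dance2026} as stated, under their assumptions, and prove double robustness and efficiency.
\item We prove a finite-sample form of their Theorem~D.13. The two remainder bounds printed there are false as written. We give corrected bounds and a counterexample for each correction.
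\end{enumerate}

\section{Background and Related Work}

Let $O=(X,A,Y)$ have law $P$, with $X,Y$ Euclidean and $A$ finite-valued. Let $P_n$ be the empirical law of independent copies $O_1,\dots,O_n$. For a signed measure $Q$ we write $Qf$ or $Q[f]$ for $\int f\,dQ$. Fix an arm $a$ and put
\[
D=\one\{A=a\},\qquad \pi(x)=P(A=a\mid X=x),\qquad p=P[D],\qquad \hat p=P_n[D].
\]
A generic observation $o$ has coordinates $x,y$ and treatment indicator $d$. The outcome law in arm $a$ under $Q$ is given by $G_Qf=Q[Df(Y)]/Q[D]$, and we set $G=G_P$ and $\hat G=G_{P_n}$. The letter $z$ denotes a point drawn from one of these source laws. We use $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|$ is that of $L_2(P)$, $L_2(P\otimes G)$ or $L_2(P\otimes P)$, for functions of $o$, $(o,z)$ or $(o,o')$ respectively.

\subsection{The Deconfounding Moment and its Estimator}

For a velocity field $v_\theta$ and a fixed $\theta$, the flow-matching score of a pair of points is
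\[
r(y,z)=\int_0^1\nabla_\theta\big|v_\theta\big((1-\tau)y+\tau z,\tau\big)-(z-y)\big|^2\,d\tau .
\]
Our proofs apply to any measurable vector-valued $r$. Define
\[
h(x,z)=\E[r(Y,z)\mid X=x,A=a],\qquad \chi(z)=\E\,h(X,z),\qquad m=m(P)=G\chi .
\]
The target $m=(P_{Y(a)}\otimes G)r$ is the population training gradient. We also write $g(y)=G\,r(y,\cdot)$ and $\mu(x)=G\,h(x,\cdot)$.

Given nuisance functions $(\hat\pi,\hat h)$, form the augmented inverse-propensity-weighted kernel \citep{robins1994} and its average,
\begin{equation}\label{eq:M}
\hat k(o,z)=\Big(1-\frac{d}{\hat\pi(x)}\Big)\hat h(x,z)+\frac{d}{\hat\pi(x)}\,r(y,z),
\qquad
M(Q;\hat\pi,\hat h)=(Q\otimes G_Q)\hat k .
\end{equation}
Let $k$ be the same kernel built from the true $(\pi,h)$.

The one-step estimator of \citet{dance2026} is $\hat m=\tilde m+P_n(\hat\varphi_1+\hat\varphi_2)$. Here $\hat\chi$ estimates $\chi$, the plug-in estimate is $\tilde m=\hat G\hat\chi$, and
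\[
\hat\varphi_1(o)=\hat G\,\hat k(o,\cdot)-\tilde m,\qquad
\hat\varphi_2(o)=d\,\{\hat\chi(y)-\hat G\hat\chi\}/\hat p .
\]
As they observe, $P_n\hat\varphi_2=0$ and $\tilde m$ cancels. Thus $\hat m=M(P_n;\hat\pi,\hat h)$. It may be defined arbitrarily on the event $\hat p=0$, which has probability $(1-p)^n$.

\begin{assumption}[Regularity]\label{ass}
\hfill
\begin{enumerate}
\item For some $\epsilon>0$, almost surely $\pi(X)\ge\epsilon$ and $\hat\pi(X)\ge\epsilon/2$.
\item The pair $(\hat\pi,\hat h)$ is computed from a training sample independent of $O_1,\dots,O_n$.
\item Given the training sample, $r(Y,Y')$, $h(X,Y')$ and $\hat h(X,Y')$ are square integrable, both when $Y'$ is an independent copy of $Y$ and when $Y'=Y$.
\end{enumerate}
\end{assumption}

This is their Assumption~D.10, whose remaining condition ($p>0$ and $\hat p\to p$) follows from the first item. Since $G\le P_Y/p$, the functions $r,h,\hat h,k,\hat k$ all lie in $L_2(P\otimes G)$.

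\subsection{Existing Arguments for Efficiency}

\citet{dance2026} find the EIF by combining two known influence functions through a chain rule. For the estimator, they prove a bound for sample means of random functions, a bound for general second-order V-statistics, and a three-term decomposition for the empirical source law. They then expand the bias separately into population and stochastic parts. \citet{guan2026} subsequently give end-to-end rates for a related method with a learned coupling, which builds the source law on a separate sample.

Doubly robust estimation of pairwise causal contrasts is studied by \citet{mao2018} and \citet{zhang2019}. General theories of debiased U-statistics are due to \citet{escanciano2022} and \citet{chenlei2024}. These average over pairs of distinct observations, whereas $\hat m$ also pairs each observation with itself. \citet{luedtke2024} gives a general chain-rule calculus for EIFs.

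The ingredients of our proof are classical. The product form of the bias is the usual double-robustness calculation, and Lemma~\ref{lem:orth} is the orthogonality argument of \citet{hoeffding1948}, which \citet{dance2026} also use. Splitting a product of empirical measures is standard, for example in dose-response estimation \citep{ham2026}. It is also well known that a second-order expansion or an orthogonal moment identifies an influence function \citep{kennedy2024,chen2026}. What we add is an arrangement of these ideas in which one identity proves both parts of the result.

\section{Efficiency from an Exact Expansion}

Our starting point is the product rule
\begin{equation}\label{eq:split}
Q\otimes G_Q=P\otimes G_Q+\nu\otimes G+\nu\otimes(G_Q-G),\qquad \nu=Q-P .
\end{equation}
Apply it to $\hat k$. The first term gives the effect of estimating the source law, together with the doubly robust bias. The second gives the effect of estimating the counterfactual law. The third is quadratic in $\nu$. We now state what follows for two choices of $Q$.

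\subsection{The Influence Function, from a Submodel}

We use the standard submodels $dP_t=(1+ts)\,dP$, with $s$ bounded and $Ps=0$. Their scores are dense among the mean-zero functions in $L_2(P)$. The nonparametric EIF is therefore the unique mean-zero $\varphi\in L_2(P)$ such that $\frac{d}{dt}m(P_t)|_{t=0}=P[\varphi s]$ for all such $s$ \citep[Section~25.3]{vdv1998}. For readers who require the derivative along general regular submodels, Appendix~\ref{app:qmd} verifies that too.

\begin{theorem}[Efficient Influence Function]\label{thm:eif}
Under the conditions on $\pi,r,h$ in Assumption~\ref{ass}, $m$ is pathwise differentiable at $P$. Its EIF is $\varphi=\varphi_1+\varphi_2$, where
\[
\varphi_1(o)=\frac{d}{\pi(x)}\{g(y)-\mu(x)\}+\mu(x)-m,
\qquad
\varphi_2(o)=\frac dp\{\chi(y)-m\}.
\]
\end{theorem}

This is Theorem~4.1 of \citet{dance2026}, since $m=\E[\chi(Y)\mid A=a]$. The proof never computes the derivative of a conditional law. It needs only that the propensity score moves by $O(t)$.

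\subsection{The Estimation Error, from the Empirical Law}

Let $\sigma^2(x)=\E\big[\int|r(Y,z)-h(x,z)|^2\,G(dz)\bigm|X=x,A=a\big]$, so that $\|\sigma\|<\infty$ by Assumption~\ref{ass}. We measure the nuisance errors by
\[
\delta_\pi=\|\hat\pi-\pi\|,\quad
\delta_h=\|\hat h-h\|,\quad
\delta_\sigma=\Big\|\Big(\frac1{\hat\pi}-\frac1\pi\Big)\sigma\Big\|,\quad
\dd=P\big[D\,|(\hat h-h)(X,Y)|\big].
\]
Since $|1/\hat\pi-1/\pi|\le\min\{2/\epsilon,\ 2|\hat\pi-\pi|/\epsilon^2\}$, for every $K\ge0$ we have
\begin{equation}\label{eq:sigma}
\delta_\sigma\le\frac{2K}{\epsilon^2}\,\delta_\pi+\frac2\epsilon\,\big\|\sigma\one\{\sigma>K\}\big\| .
\end{equation}
So $\delta_\sigma$ is always bounded, it tends to zero with $\delta_\pi$, and it is $O(\delta_\pi)$ if $\sigma$ is bounded. Write $\E_*$ for expectation given the training sample.

\begin{theorem}[Expansion of the One-Step Estimator]\label{thm:exp}
Under Assumption~\ref{ass}, let $T_n=(P_n-P)(\hat\varphi_1-\varphi_1)$ and define $R_n$ by
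\[
\hat m-m=P_n\varphi+T_n+R_n .
\]
There is a constant $C$, independent of $n$ and of the training sample, such that
\[
\E_*\big[\hat p\,|R_n|\big]\le C\Big(\delta_\pi\delta_h+\frac1n\Big),
\qquad
\E_*\big[\hat p\,|T_n|\big]\le C\Big(\frac{\delta_h+\delta_\sigma}{\sqrt n}+\frac{1+\dd}{n}\Big),
\]
where the integrands are zero if $\hat p=0$. In particular, $R_n$ and $T_n$ are $O_P$ of the respective right-hand sides.
\end{theorem}

\begin{corollary}[Double Robustness and Efficiency]\label{cor}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item If $\delta_\pi+\delta_h=o_P(1)$, $\delta_\pi\delta_h=o_P(n^{-1/2})$ and $\dd=o_P(n^{1/2})$, then $\hat m-m=P_n\varphi+o_P(n^{-1/2})$. Hence $\hat m$ is asymptotically efficient.
\item Suppose $r(\cdot,z)$ is $L$-Lipschitz for every $z$, and $\hat h(x,z)=\int r(y,z)\,\hat P_{Y\mid a,x}(dy)$. Put $\Delta_1=\|W_1(\hat P_{Y\mid a,X},P_{Y\mid a,X})\|$. Then
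\[
\hat m-m=O_P(n^{-1/2})+O_P\big(n^{-1/2}(\delta_\pi+\Delta_1)+\delta_\pi\Delta_1\big).
\]
The estimator is consistent if one of $\delta_\pi,\Delta_1$ is $o_P(1)$ and the other is $O_P(1)$. It is efficient if both are $o_P(1)$ and $\delta_\pi\Delta_1=o_P(n^{-1/2})$.
\end{enumerate}
\end{corollary}

\paragraph{Relation to the Original Statements.}
The display in the second part is Corollary~D.14 of \citet{dance2026}. Their Theorem~D.13 has the same decomposition as Theorem~\ref{thm:exp}, but asserts
\begin{equation}\label{eq:printed}
R_n=O_P(\delta_\pi\delta_h),\qquad T_n=O_P\big((\delta_h+\delta_\pi)/\sqrt n\big).
\end{equation}
Our bounds differ by the term $1/n$, the weight $\sigma$ and the term $\dd/n$. Appendix~\ref{app:examples} shows that none of these can be omitted. In the Lipschitz setting with bounded $\sigma$, our bounds are \eqref{eq:printed} up to $O_P(1/n)$. The same appendix shows that the product condition alone does not give efficiency, which is why we state consistency of both nuisances explicitly.

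\section{Conclusion}

The parameter and the estimator in deconfounding flow matching are values of one function, and a single expansion of that function gives the EIF, double robustness and efficiency. Reusing the evaluation sample as the source law contributes the term $\varphi_2$ at first order and explicit quadratic terms at second order.

Like the original results, ours concern a fixed $\theta$ and the independent coupling. They do not cover an estimated optimal-transport coupling, for which the estimator no longer has the product form \eqref{eq:M}.

\appendix

\section{Additional Analysis}

Nothing in this appendix is used in the proofs of Appendix~\ref{app:math}.

\subsection{Necessity of the Corrections}\label{app:examples}

Let $X\sim\mathrm{Unif}(0,1)$, $D\sim\mathrm{Bern}(1/2)$ and a uniform sign $\xi$ be independent, and set $Y=\xi X^{-1/4}$. The velocity $v_\theta\equiv\theta/2$ at $\theta=0$ gives $r(y,z)=y-z$. Then
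\[
h(x,z)=-z,\qquad m=0,\qquad \varphi_1=-\varphi_2=2DY .
\]
Whenever $\hat h=h$,
\[
T_n=P_n\big[DY(1/\hat\pi-2)\big],\qquad R_n=(2-1/\hat p)\,P_n[DY].
\]
Each choice below satisfies Assumption~\ref{ass} with $\epsilon=1/2$.

\paragraph{The term $1/n$.}
Take $(\hat\pi,\hat h)=(\pi,h)$, so that the rates in \eqref{eq:printed} are zero. By the central limit theorem, $nR_n$ converges in law to $2Z_1Z_2$, with $Z_1,Z_2$ independent standard normals.

\paragraph{The weight $\sigma$.}
Take $\hat h=h$. Let $\hat\pi(x)=1/4$ for $x\le n^{-1/2}$ and $\hat\pi(x)=1/2$ otherwise. Then $\delta_\pi/\sqrt n+1/n=O(n^{-3/4})$. The summands of $T_n$ are centered, with variance $4n^{-1/4}$ and third absolute moment $16n^{-1/8}$. By Lyapunov's theorem, $n^{5/8}T_n$ converges in law to $N(0,4)$.

\paragraph{The diagonal term.}
Take $\hat\pi=\pi$ and $\hat h(x,z)=h(x,z)+n\one\{|z|=x^{-1/4}\}$. Then $\delta_\pi=\delta_h=\delta_\sigma=0$. Almost surely, the indicator equals one at $(X_i,Y_j)$ exactly when $i=j$. These pairs add $-1$ to the estimator of the first example, so $\hat m\to-1\ne m$ in probability.

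\paragraph{Consistency of both nuisances.}
Take $\hat\pi=\pi$ and shift the true conditional outcome law by one, so that $\hat h=h+1$ and $\delta_\pi\Delta_1=0$. This adds $P_n[1-2D]$ to the estimator of the first example. Its asymptotic variance is then $1$, while the efficiency bound is $P\varphi^2=0$.

\subsection{General Regular Submodels}\label{app:qmd}

Even the mean of an unbounded variable can fail to be differentiable along a submodel on which its second moment is unbounded. We therefore ask that overlap and integrability hold uniformly along the submodel.

\begin{proposition}[Derivative along a Regular Submodel]
Let $(P_t)$ be differentiable in quadratic mean at $P_0=P$ with score $s$. Suppose that its propensity scores satisfy $\pi_t\ge\epsilon'>0$ and that $\sup_t(G_{P_t}\otimes G_{P_t})|r|^2<\infty$. Then $\frac{d}{dt}m(P_t)|_{t=0}=P[\varphi s]$.
\end{proposition}

\begin{proof}
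We use a variant of a classical fact \citep[cf.][]{ih1981}. If $(Q_t)$ is differentiable in quadratic mean at $Q$ with score $S$, $f_t\to f$ in $L_2(Q)$ and $Q_t|f_t|^2=O(1)$, then
\begin{equation}\label{eq:qmd}
(Q_t-Q)f_t/t\to Q[fS].
\end{equation}
To see this, fix a sequence $t\to0$ and take root densities $\rho_t,\rho$ with respect to a dominating probability measure. The quotient is the integral of the product of $(\rho_t-\rho)/t$ and $f_t(\rho_t+\rho)$. The first factor tends to $S\rho/2$ in $L_2$. The second is bounded in $L_2$, and on $\{\rho>0\}$ it tends to $2f\rho$ in measure, hence weakly. This proves \eqref{eq:qmd}.

Choose versions of $\pi_t$ with values in $[\epsilon',1]$. Then
\[
P|\pi_t-\pi|=(P-P_t)[\operatorname{sgn}(\pi_t-\pi)(\pi_t-D)]\to0 .
\]
Put $f_t(o,o')=dd'\{r(y,y')-m\}/\pi_t(x)$ and $c=\mu-m$. Since $Pc=0$,
\[
P_t[D]\,\{m(P_t)-m\}=P_t^{\otimes2}f_t=(P_t^{\otimes2}-P^{\otimes2})f_t+p\,P[(D/\pi_t-1)c].
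\]
By dominated convergence, $f_t\to f_0$ in $L_2(P^{\otimes2})$. By \eqref{eq:qmd} with score $s(o)+s(o')$, the first term on the right, divided by $t$, tends to $p\,P[\{D(g-m)/\pi+\varphi_2\}s]$.

In the second term, replace the integrand by $u_t=(D/\pi_t-1)\,c\,\one\{|c|\le1/|t|\}$. The error is at most $|t|\,P[|c|^2\one\{|c|>1/|t|\}]/\epsilon'=o(t)$. We have $P_tu_t=0$ and $u_t\to(D/\pi-1)c$ in $L_2(P)$, and
\[
P_t|u_t|^2\le2P|u_t|^2+2\sup|u_t|^2\int\big(\sqrt{dP_t}-\sqrt{dP}\big)^2=O(1).
\]
By \eqref{eq:qmd}, the second term divided by $t$ tends to $-p\,P[(D/\pi-1)cs]$. The two limits sum to $p\,P[\varphi s]$, and $P_t[D]\to p$.
\end{proof}

\section{Mathematical Appendix}\label{app:math}

We condition on the training sample, so that $\hat\pi$ and $\hat h$ are fixed functions. Identities involving $P_n$ hold almost surely.

\subsection{Technical Lemmas}

Define the error in the kernel, its mean over $o$, and a centered kernel by
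\[
e=\hat k-k,\qquad b(z)=P\,e(\cdot,z),\qquad
w(o,o')=d'\{\hat k(o,y')-G\,\hat k(o,\cdot)\}.
\]

\begin{lemma}[Exact Expansion]\label{lem:id}
Let $Q$ be $P_n$, or a probability measure with bounded density with respect to $P$. Suppose $q=Q[D]>0$ and put $\nu=Q-P$. Then
\begin{equation}\label{eq:id}
M(Q;\hat\pi,\hat h)-m
=Q\varphi
+\underbrace{(\nu\otimes G)e+\frac{(\nu\otimes\nu)w}{q}}_{T}
+\underbrace{G_Qb-\frac{\nu[D]\,\nu[\varphi_2]}{q}}_{R},
\end{equation}
and $T=(\nu\otimes G_Q)\hat k-\nu\varphi_1$. Moreover,
\begin{equation}\label{eq:bounds}
\|e\|\le\frac2\epsilon\,\delta_h+\delta_\sigma,\qquad
G|b|\le\frac2\epsilon\,\delta_\pi\delta_h,\qquad
\|w\|\le\|\hat k\|\le\|k\|+\|e\| .
\end{equation}
\end{lemma}

\begin{proof}
From the definitions, $P\,k(\cdot,z)=\chi(z)$ and $G\,k(o,\cdot)=m+\varphi_1(o)$. In particular, $\varphi_1$ and $\varphi_2$ are square integrable with mean zero. Also
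\[
(G_Q-G)f=q^{-1}\,\nu\big[D\{f(Y)-Gf\}\big],
\]
because the function in brackets has $P$-mean zero. The three terms of \eqref{eq:split} therefore give
\begin{align*}
(P\otimes G_Q)\hat k&=G_Q(\chi+b)=m+(p/q)\,\nu\varphi_2+G_Qb,\\
(\nu\otimes G)\hat k&=\nu\varphi_1+(\nu\otimes G)e,\\
\big(\nu\otimes(G_Q-G)\big)\hat k&=q^{-1}(\nu\otimes\nu)w .
\end{align*}
Adding them, with $p/q=1-\nu[D]/q$ and $\nu\varphi=Q\varphi$, gives \eqref{eq:id}. Adding only the last two gives the formula for $T$.

For the bounds, write
\[
e=\Big(1-\frac d{\hat\pi}\Big)(\hat h-h)+d\Big(\frac1{\hat\pi}-\frac1\pi\Big)(r-h).
\]
The bound on $\|e\|$ follows from $|1-d/\hat\pi|\le2/\epsilon$. The second summand has mean zero given $X$, so $b(z)=\E[(1-\pi/\hat\pi)(X)\,(\hat h-h)(X,z)]$. Cauchy--Schwarz gives the bound on $G|b|$. Finally, $\|w\|\le\|\hat k\|$ because centering under $G$ reduces second moments.
\end{proof}

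\begin{lemma}[Orthogonality]\label{lem:orth}
For $\nu=P_n-P$, we have $\E_*|(\nu\otimes\nu)w|\le\big(3\|w\|+\E_*|w(O,O)|\big)/n$.
\end{lemma}

\begin{proof}
The kernel $w$ has mean zero in $o'$. Hence $u(o,o')=w(o,o')-P\,w(\cdot,o')$ has mean zero in each argument, $\|u\|\le\|w\|$, and
\[
(\nu\otimes\nu)w=(\nu\otimes\nu)u=n^{-2}\sum_{i,j}u(O_i,O_j).
\]
Two distinct terms with $i<j$ are orthogonal, as one sees by integrating out an observation that occurs in only one of them. Their sum thus has $L_2$ norm at most $n\|w\|$. The same holds for $i>j$. Each of the $n$ diagonal terms has expected norm at most $\E_*|w(O,O)|+\|w\|$.
\end{proof}

\subsection{Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eif}}]
Let $dP_t=(1+ts)\,dP$ with $s$ bounded. Its propensity score is
\[
\pi_t=\E[D(1+ts)\mid X]\big/\E[1+ts\mid X]=\pi+O(t),
\]
uniformly in $x$. Take $(\hat\pi,\hat h)=(\pi_t,h)$ in \eqref{eq:M}. Under $P_t$, the first summand of $\hat k$ has mean zero given $X$. The second has conditional mean $\E_{P_t}[r(Y,z)\mid X,A=a]$. Hence
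\[
m(P_t)=M(P_t;\pi_t,h).
\]
Apply Lemma~\ref{lem:id} with $Q=P_t$ and $t$ small. Here $\delta_h=0$ and $\delta_\sigma=O(t)$, so $b=0$, $\|e\|=O(t)$ and $\|w\|=O(1)$. Since $d\nu=ts\,dP$ and $q\to p$, both $T$ and $R$ are $O(t^2)$. Thus $m(P_t)=m+t\,P[\varphi s]+O(t^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
Apply Lemma~\ref{lem:id} with $Q=P_n$. Then $q=\hat p\le1$, $T=T_n$ and $R=R_n$. For any fixed $f$ we have $\E_*|\nu f|^2\le\|f\|^2/n$. Together with Cauchy--Schwarz and Lemma~\ref{lem:orth}, this gives
\begin{align*}
\E_*[\hat p\,|R_n|]&\le\E_*P_n\big[D\,|b(Y)|\big]+\E_*\big|\nu[D]\,\nu[\varphi_2]\big|\le G|b|+\frac{\|\varphi_2\|}{n},\\
\E_*[\hat p\,|T_n|]&\le\frac{\|e\|}{\sqrt n}+\frac{3\|w\|+\E_*|w(O,O)|}{n}.
\end{align*}
By \eqref{eq:M} and the definition of $w$,
\[
\E_*|w(O,O)|\le\frac2\epsilon\big(\E|r(Y,Y)|+\E|h(X,Y)|+\dd\big)+\|\hat k\| .
\]
Substituting \eqref{eq:bounds} proves both inequalities. The $O_P$ statements follow from the conditional Markov inequality and $\hat p\to p>0$.
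\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
In the first part, $\delta_\sigma=o_P(1)$ by \eqref{eq:sigma}, so Theorem~\ref{thm:exp} gives $T_n+R_n=o_P(n^{-1/2})$. An estimator that is asymptotically linear in the EIF is regular with limit law $N(0,P\varphi\varphi^\top)$, that is, efficient \citep[Lemma~25.23]{vdv1998}.

In the second part, the Lipschitz condition gives $|(\hat h-h)(x,z)|\le L\,W_1(\hat P_{Y\mid a,x},P_{Y\mid a,x})$ for every $z$. Hence $\delta_h$ and $\dd$ are at most $L\Delta_1$. Since $\delta_\sigma$ is bounded and $P_n\varphi=O_P(n^{-1/2})$, Theorem~\ref{thm:exp} gives the displayed rate, and with it consistency. Efficiency follows from the first part.
\end{proof}

\end{document}
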